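# The Price of Not Waiting in Minimum-Peak-Cost Flows Over Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anapolska et al. introduced the problem of minimising the peak cost of a flow over time. They showed that temporally repeated flows can miss the optimum by a factor linear in the time horizon $T$. We determine how much of this loss can be recovered by arbitrary flows that follow simple paths and never wait on the way. For positive integer transit times, fractional flows and every integer $T\ge4$, the worst-case ratio is exactly
$$H_{\lfloor T/2\rfloor}+H_{\lceil T/2\rceil}-1=2\ln T+O(1),$$
where $H_n$ is the $n$-th harmonic number. It is attained on series-parallel networks with costs zero and one. For the total cost, in contrast, waiting is known to be useless.

Long time horizons reduce the ratio by only $O(1/T)$. For integral flows in discrete time and $T\ge6$, it lies between $T-3$ and $T-1$. If every flow unit may stop $r\ge 1$ times, it is still $\Omega(\log T/\log(r+1))$. Finally, for the $\ell_p$-norm of the costs at integer times on acyclic networks, $1<p<\infty$, the worst case over all horizons equals the norm of the uncentred Hardy–Littlewood maximal operator on $L^{p/(p-1)}(\mathbb R)$.

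## 1 Introduction

When goods are moved by staff or vehicles, the resources to be provided depend on the busiest moment of the transport. Anapolska et al. [1] model this by the *Minimum-Peak-Cost Flow* problem (MPCF). Flow causes cost while it travels along an arc, and the largest cost at a single point in time is to be minimised. Flow that waits at a node is free.

Since transport plans should be easy to execute, they concentrate on temporally repeated flows. They show that this restriction can increase the peak cost by a factor of $T/2-1$, and they leave the structure of unrestricted optima open.

Their example suggests a remedy. The cheap flow in it changes its route once, but none of its particles ever waits. One might therefore hope that a richer family of plans without waiting achieves a constant ratio. Such a family could use several phases, time-dependent rates or staggered departures. Plans without waiting need no parking space, and they are optimal for the classical single-commodity objectives.

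We show that no such family exists, and we determine the exact ratio achieved by the largest one.

### 1.1 Related work

**Peak costs.** In [1], the integral temporally repeated problem is shown to be strongly NP-hard. Polynomial algorithms are given for unit-cost series-parallel networks and for long time horizons, provided that flows are fractional or the demand is maximum. The effect of waiting is not studied there.

**Storage at intermediate nodes.** Maximum flows over time need no storage, by the work of Ford and Fulkerson [7]. The result closest to ours is due to Fleischer and Skutella [4, 5], who prove the same for minimum total cost. Chen et al. [3] recently extended their time-shifting argument to flows with gains and losses. For several commodities, storage can shorten the time horizon by a factor of at most two [5], and Groß and Skutella [10] show that this is tight. We are not aware of a published bound for the peak cost.

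**Averaging.** We use three tools from other areas. The first is isotonic regression [2]. The second is Häggström's bound for repeated averaging on a path [11], which Gollin et al. [8] extended to all graphs. The third is the norm of the uncentred maximal operator, found by Grafakos and Montgomery-Smith [9].

### 1.2 Our contribution

Section 3 proves the exact ratio stated in the abstract. The lower bound uses parallel paths with at most three arcs each. The upper bound holds for arbitrary graphs, capacities, non-negative costs and demands, and it relaxes neither the horizon nor the demand. It rests on a structural result: storage can always be removed by averaging the flow rate of each arc over intervals of time. This strengthens the theorem of Fleischer and Skutella for $s$-$t$ flows, because it controls when an arc is used as well as how much.

We then examine three ways of avoiding the lower bound.

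- Section 4 shows that it survives almost unchanged when all paths have length at most four. For integral flows, it becomes linear in $T$.
- Section 5 allows $r$ stops per flow unit. A constant ratio requires $r=T^{\Omega(1)}$. Our bound is tight up to a constant factor when all capacities are at least the demand.
- Section 6 replaces the peak by an $\ell_p$-norm and finds the exact ratio on acyclic networks. For $p=2$ it is $1+\sqrt2$.

All lower bounds are unconditional. The upper bounds are existence results, and we do not claim polynomial-time algorithms.

## 2 Preliminaries and definitions

### 2.1 Notation and preliminaries

We write $[i..j]$ for an interval of integers and $x(I)=\sum_{\xi\in I}x(\xi)$. As in [1], a network consists of a digraph $G=(V,A)$ with source $s$ and sink $t$, positive integer capacities $u_a$ and transit times $\tau_a$, and costs $c_a\in\mathbb N_0$. The other nodes are *intermediate*. The *length* of a path is its transit time, and an arc of cost zero is *free*. The horizon $T$ is an integer, and arcs with $\tau_a\ge T$ are discarded.

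A *flow over time* $f$ consists of measurable inflow rates $f_a\colon\mathbb R\to[0,u_a]$ that vanish outside $[0,T-\tau_a)$. The amount *stored* at an intermediate node is its cumulative inflow minus its cumulative outflow. It must be non-negative at all times and, as usual, zero at time $T$. The value $|f|$ is the net amount reaching $t$, and $D^{\max}$ is the largest possible value. The *cost at time* $\theta$ and the *peak cost* are
$$c(f,\theta)=\sum_{a\in A}c_a\int_{\theta-\tau_a}^{\theta}f_a(\xi)\,d\xi,\qquad c^{\max}(f)=\max_\theta c(f,\theta).$$

### 2.2 Problem statement and properties

**Definition 1 (Stops).** A *trajectory* is a simple $s$-$t$ path with arcs $a_1,\dots,a_n$, together with entry times satisfying $\xi_1\ge0$, $\xi_{i+1}\ge\xi_i+\tau_{a_i}$ and $\xi_n+\tau_{a_n}<T$. A *stop* is an index $i$ with $\xi_{i+1}>\xi_i+\tau_{a_i}$. An *$r$-stop flow* is a flow over time that is a superposition of trajectories with at most $r$ stops each. For $r=0$ we call it *non-stop*.

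Given an integer demand $1\le D\le D^{\max}$, let $\mathrm{OPT}$ be the minimum peak cost of a flow of value at least $D$. Let $\mathrm{OPT}_r$ be the minimum among $r$-stop flows. Temporally repeated flows are non-stop, so non-stop flows attain the value $D^{\max}$ by [7].

A *step flow* is a flow whose rates are constant on $[\xi,\xi+1)$ for every integer $\xi$. The following observation is the usual passage to discrete time [6].

**Lemma 1.** *Averaging all rates over these unit intervals preserves feasibility, the value, the cost at integer times and the $r$-stop property. A step flow attains its peak cost at a time in $[1..T-1]$.*

*Proof.* Averaging replaces the cumulative flow of each arc by its linear interpolation between integers. Stored amounts and costs are linear combinations of integer shifts of these functions, so they are interpolated too. The cost vanishes at times $0$ and $T$. For a trajectory, averaging amounts to rounding all entry times down and adding a common uniform offset from $[0,1)$. This creates no new stop. ∎

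From now on, all flows are step flows and all trajectories have integer entry times. We view $f_a$ as a vector on $W_a=[0..T-\tau_a-1]$, extended by zero. Then
$$c(f,\theta)=\sum_{a}c_a\sum_{i=1}^{\tau_a}f_a(\theta-i)\qquad(\theta\in\mathbb Z).\tag{1}$$
Thus a unit that enters $a$ at step $\xi$ *pays* $c_a$ at the times $\xi+1,\dots,\xi+\tau_a$.

The excess of node $v$ at step $\xi\in[0..T-1]$ is
$$e_v(f,\xi)=\sum_{a\in\delta^-(v)}f_a(\xi-\tau_a)-\sum_{a\in\delta^+(v)}f_a(\xi).$$
A flow is *storage-free* if all excesses of intermediate nodes vanish. Such a flow is a static flow in the *time-expanded network*. This acyclic network has an arc from $(v,\xi)$ to $(w,\xi+\tau_a)$ for each $a=(v,w)$ and $\xi\in W_a$. A storage-free flow need not be non-stop, since it may imitate waiting by running around cycles of $G$.

## 3 Peak cost of non-stop flows

Define
$$\rho(T)=\max_{\theta\in[1..T-1]}\ \sum_{\eta=1}^{T-1}\frac1{|\theta-\eta|+1}=H_{\lfloor T/2\rfloor}+H_{\lceil T/2\rceil}-1.\tag{2}$$
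The equality holds because the sum equals $H_\theta+H_{T-\theta}-1$, which is concave in $\theta$ and symmetric about $T/2$.

**Theorem 2.** *Every instance with horizon $T\ge4$ satisfies $\mathrm{OPT}_0\le\rho(T)\cdot\mathrm{OPT}$. For every $T\ge4$, equality holds with $\mathrm{OPT}>0$ on a series-parallel network with costs in $\{0,1\}$ and $D=D^{\max}$.*

We first construct the example. We then prove the upper bound by removing storage and, afterwards, cycles.

### 3.1 The lower bound

**Lemma 3.** *Let $I=[i..j]\subseteq[1..T-1]$ and $\omega\in\mathbb N$. Suppose that $\theta=i$ and $j\le T-2$, or that $\theta=j$ and $i\ge2$. There is a path network with costs in $\{0,1\}$ in which*

1. *every non-stop maximum flow has cost at least $\omega$ at each time in $I$;*
2. *some maximum flow has cost $\omega|I|$ at time $\theta$ and cost zero at all other integer times.*

*Proof.* Take a free arc of length $i-1$, then an arc of length one and cost one, then a free arc of length $T-1-j$. Arcs of length zero are omitted. In the first case the last arc has capacity $\omega$, and in the second case the first arc does. All other capacities are $\omega|I|$.

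The path has length $T-|I|$, so $D^{\max}=\omega|I|$. A non-stop maximum flow sends $\omega$ units at each step $d\in[0..|I|-1]$, and these pay at time $i+d$. This proves the first property.

In the first case, we can instead send everything at step $0$, store it in front of the last arc and release it at rate $\omega$. All flow then pays at time $i$. In the second case, we collect the flow behind the first arc and release it all at step $j-1$. It then pays at time $j$. ∎

*Proof of the lower bound in Theorem 2.* Let $m=\lfloor T/2\rfloor\in[2..T-2]$ and $N=T!$. For each $\theta\in[1..T-1]$, apply Lemma 3 to the interval $I_\theta$ with endpoints $\theta$ and $m$, with $\omega=N/|I_\theta|$. Compose these paths in parallel and set $D=D^{\max}$.

A flow is maximum exactly if it is maximum on each path. The second property gives a flow with cost $N$ at all times in $[1..T-1]$. By the first, every non-stop maximum flow has cost at least $\sum_\theta N/|I_\theta|=\rho(T)N$ at time $m$. ∎

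### 3.2 Removing storage

In the example, forbidding storage spreads a concentrated flow over an interval. We now show that nothing worse happens in any network.

**Definition 2 (Block averaging).** Partition a finite integer interval $W$ into intervals, called blocks. The associated *block averaging* is the linear map on $\mathbb R^W$ that replaces each entry by the mean over its block. We denote the set of these maps by $\mathcal B(W)$.

Block averagings are symmetric and doubly stochastic matrices.

**Theorem 4.** *For every flow $f$, there is a storage-free flow $g$ with $|g|\ge|f|$ such that $g_a\le C_af_a$ for every arc $a$, where $C_a\in\operatorname{conv}\mathcal B(W_a)$.*

The proof uses duality. Dual solutions of the storage-free problem are time-dependent node potentials. They remain valid in the presence of storage if they are non-increasing in time. We enforce this by isotonic regression: for $x\in\mathbb R^W$, let $\Phi x$ be the Euclidean projection of $x$ onto the cone of non-increasing vectors.

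**Lemma 5.** *Let $x,x'\in\mathbb R^W$.*

1. *$\Phi x=Bx$ for some $B\in\mathcal B(W)$.*
2. *$\Phi x'-\Phi x=C(x'-x)$ for some $C\in\operatorname{conv}\mathcal B(W)$.*
3. *On vectors with entries in $[0,R]$, the map $\Phi$ commutes with prepending entries $R$ and with appending entries $0$.*

*Proof.* Take as blocks the maximal intervals on which $\Phi x$ is constant. The value on one block can be changed slightly in either direction without leaving the cone. By optimality, it is the mean of $x$ over that block. This proves (1).

For (2), let $x_\lambda=x+\lambda(x'-x)$. There are finitely many affine maps $\lambda\mapsto Bx_\lambda$, and two distinct ones agree in at most one point. Cut $[0,1]$ at all such points. The map $\lambda\mapsto\Phi x_\lambda$ is continuous, so by (1) it coincides with a single one of these maps on each piece. Adding its increments over the pieces gives (2).

For (3), note that $\Phi x$ has entries in $[0,R]$ by (1). Padding it therefore gives a non-increasing vector, whose distance from the padded $x$ is $\|\Phi x-x\|$. No non-increasing vector is closer, since its restriction to $W$ is non-increasing. ∎

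*Proof of Theorem 4.* A *potential of height $R$* consists of vectors $\pi_v$ on $[0..T-1]$, with $\pi_s\equiv0$ and $\pi_t\equiv R$. For $a=(v,w)$ and $\xi\in W_a$, let $\nabla_a\pi(\xi)=\pi_w(\xi+\tau_a)-\pi_v(\xi)$. For arbitrary vectors $g_a$ on $W_a$, regrouping terms gives
$$\sum_a\langle\nabla_a\pi,g_a\rangle=R|g|+\sum_{v\ne s,t}\sum_\xi\pi_v(\xi)\,e_v(g,\xi).\tag{3}$$

Consider the following linear system in $g\ge0$ and $C_a\in\operatorname{conv}\mathcal B(W_a)$:
$$e_v(g,\xi)=0\quad(v\ne s,t),\qquad |g|\ge|f|,\qquad g_a\le C_af_a.$$
A solution respects the capacities, since averaging does not increase the largest entry of $f_a$. So it suffices to show that a solution exists.

Suppose not. By Farkas' lemma, there are multipliers $\pi_v(\xi)\in\mathbb R$, $R\ge0$ and $\gamma_a\ge0$ for the three groups of constraints such that, using (3),
$$\sum_a\langle\nabla_a\pi-\gamma_a,g_a\rangle+\sum_a\langle\gamma_a,C_af_a\rangle-R|f|<0$$
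for all $g\ge0$ and all $C_a$. Hence
$$\nabla_a\pi\le\gamma_a\ \text{ for all }a,\qquad \sum_a\max_{B\in\mathcal B(W_a)}\langle\gamma_a,Bf_a\rangle<R|f|.\tag{4}$$
Truncation to $[0,R]$ is monotone and 1-Lipschitz. Since $\gamma_a\ge0$, applying it to $\pi$ preserves (4). We thus assume $0\le\pi\le R$ and set $\tilde\pi_v=\Phi\pi_v$. This is again a potential of height $R$.

*Claim 1.* $R|f|\le\sum_a\langle\nabla_a\tilde\pi,f_a\rangle$.

For an intermediate node $v$, let $\sigma(\xi)=\sum_{\eta\le\xi}e_v(f,\eta)$ be the stored amount. We have $\sigma\ge0$ and $\sigma(T-1)=0$. Summation by parts gives
$$\sum_\xi\tilde\pi_v(\xi)e_v(f,\xi)=\sum_{\xi=0}^{T-2}\sigma(\xi)\big(\tilde\pi_v(\xi)-\tilde\pi_v(\xi+1)\big)\ge0.$$
The claim follows from (3).

*Claim 2.* $\langle\nabla_a\tilde\pi,f_a\rangle\le\max_{B\in\mathcal B(W_a)}\langle\gamma_a,Bf_a\rangle$ for every arc $a=(v,w)$.

We define two vectors on $W=[-\tau_a..T-1]$. Let $x$ be $\pi_v$ preceded by $\tau_a$ entries $R$. Let $x'$ be $\pi_w(\,\cdot+\tau_a)$ followed by $\tau_a$ zeros. Extend $f_a$ and $\gamma_a$ by zero.

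Then $x'-x\le\gamma_a$ on all of $W$. On $W_a$ this is (4). To the left of $W_a$ we have $x=R$, and to the right we have $x'=0$.

By Lemma 5(3), $\nabla_a\tilde\pi=\Phi x'-\Phi x$ on $W_a$. By Lemma 5(2), this is at most $C\gamma_a$ for some $C\in\operatorname{conv}\mathcal B(W)$. Consequently, for some partition of $W$ into blocks $K$,
$$\langle\nabla_a\tilde\pi,f_a\rangle\le\sum_K\frac{\gamma_a(K)f_a(K)}{|K|}.$$
Intersect all blocks with $W_a$ and discard the empty ones. The numerators stay the same and the denominators do not grow. The resulting sum is $\langle\gamma_a,Bf_a\rangle$ for some $B\in\mathcal B(W_a)$, which proves the claim.

Together, the two claims contradict (4). ∎

### 3.3 Removing cycles

As in [5], a cycle can be replaced by waiting, and the waiting can then be removed again. For the peak cost, each repetition might lose another logarithmic factor. The following known bound prevents this. We include a proof, which uses the invariant of [8] restricted to intervals.

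**Lemma 6** ([11]; [8, Corollary 1.2])**.** *Every product $S$ of block averagings satisfies $S(\xi,\eta)\le1/(|\xi-\eta|+1)$.*

*Proof.* By translation and reflection, assume $\eta=0\le\xi$. Start with the unit vector $x$ at $0$ and average one block $K$ at a time. We maintain
$$x(I)\le\frac{|I|}{j+1}=1-\frac i{j+1}\qquad\text{for all }I=[i..j]\text{ with }j\ge0.$$
This holds initially. For $i\le0$ it always holds, since the total mass is one. So let $i\ge1$.

If $K\subseteq I$ or $K\cap I=\emptyset$, then $x(I)$ does not change. If $I\subseteq K$, its new value is $|I|\,x(K)/|K|\le|I|/(j+1)$.

Otherwise, the new value is $(1-\beta)x(I\setminus K)+\beta x(I\cup K)$ with $\beta=|I\cap K|/|K|$. Both intervals share one endpoint with $I$. The other endpoint of $I$ is the same convex combination of their other endpoints. The bound is linear in $i$ and concave in $j$, so it is preserved.

Taking $I=\{\xi\}$ proves the lemma. ∎

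**Theorem 7.** *For every flow $f$, there is a non-stop flow $g$ with $|g|\ge|f|$ and*
$$g_a(\xi)\le\sum_\eta\frac{f_a(\eta)}{|\xi-\eta|+1}\qquad\text{for all }a\in A,\ \xi\in\mathbb Z.$$

*Proof.* Let $\mathcal S_a$ be the closed convex hull of all finite products of maps in $\mathcal B(W_a)$. This set is compact and closed under multiplication, and its members satisfy the bound of Lemma 6. Let $\mathcal F$ be the set of flows $h$, with storage allowed, such that $|h|\ge|f|$ and $h_a\le S_af_a$ for some $S_a\in\mathcal S_a$ for every arc $a$. It suffices to find a non-stop flow in $\mathcal F$.

The set $\mathcal F$ is compact and contains $f$. Choose $h\in\mathcal F$ of minimum *volume* $\sum_ah_a(W_a)$, and apply Theorem 4 to $h$. The resulting storage-free flow satisfies $g_a\le C_ah_a\le C_aS_af_a$, so $g\in\mathcal F$. Since $C_a$ preserves sums, $g$ also has minimum volume.

Decompose $g$ in the time-expanded network into paths whose ends are copies of $s$ or $t$ and whose inner nodes are not. Each path describes a walk in $G$ without waiting. If a walk does not lead from $s$ to $t$, we can delete it without decreasing the value. If it visits an intermediate node twice, we can replace the part between the visits by waiting. Either change gives a member of $\mathcal F$ of smaller volume. Hence all walks are simple $s$-$t$ paths. ∎

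*Proof of the upper bound in Theorem 2.* Apply Theorem 7 to an optimal flow $f$. By (1) and (2), every $\theta\in[1..T-1]$ satisfies
$$c(g,\theta)\le\sum_{d\in\mathbb Z}\frac{c(f,\theta+d)}{|d|+1}=\sum_{\eta=1}^{T-1}\frac{c(f,\eta)}{|\theta-\eta|+1}\le\rho(T)\,c^{\max}(f).\qquad∎$$

## 4 Long time horizons

In [1], a horizon is called *long* if it is at least twice the length of every $s$-$t$ path. Temporally repeated flows then reach a steady state. Our example uses paths of length about $T/2$ and more, so one might expect a better ratio for long horizons. The next theorem shows that the gain is at most $\rho(T)-\rho(T-3)=O(1/T)$.

We use the *zigzag network* on nodes $s,t,x_0,\dots,x_n,y_0,\dots,y_n$, with unit transit times. For $k\in[0..n]$, it has arcs $(s,x_k)$ and $(y_k,t)$, and a path from $x_k$ to $y_k$ called *link $k$*. For $k\in[1..n]$, it also has an arc $(x_k,y_{k-1})$. We call the path $(s,x_k,y_{k-1},t)$ *rung $k$*. The three arcs of a rung are free and have equal capacity. The *base flow* saturates every rung at all departure steps $0,\dots,T-4$.

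**Theorem 8.** *For every $T\ge8$, there is an acyclic instance with unit transit times, costs in $\{0,1\}$, $D=D^{\max}$ and all $s$-$t$ paths of length at most four, such that $\mathrm{OPT}_0\ge\rho(T-3)\cdot\mathrm{OPT}>0$.*

*Proof.* Let $I=[i..j]\subseteq[2..T-3]$, $\theta\in\{i,j\}$ and $\omega\in\mathbb N$. We construct a zigzag network with the two properties of Lemma 3. The parallel composition of Section 3.1, applied to the $T-4$ times in $[2..T-3]$, then proves the theorem.

Set $n=T-4-|I|$ and $k^*=i-2\in[0..n]$. Every link has two arcs of capacity $\omega|I|$. The first arc of link $k^*$ has cost one, and all other arcs are free. The *left part* consists of $(s,x_0)$ and the rungs $1,\dots,k^*$. The *right part* consists of the other rungs and $(y_n,t)$. If $\theta=i$, the left part has capacity $\omega|I|$ and the right part has capacity $\omega$. Otherwise, these capacities are exchanged. Let $D_0$ be the value of the base flow.

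*Non-stop flows.* A non-stop trajectory lies in *diagonal* $d\in\mathbb Z$ if it enters $(s,x_k)$ at step $d+k$. The trajectory through link $k$ exists in this diagonal exactly if $0\le d+k\le T-5$. In that case, it shares its first arc with rung $k$ if $k\ge1$, and its last arc with rung $k+1$ if $k<n$. Both rung trajectories exist in the same diagonal and use the shared arc at the same step.

Let $z_k$ be the flow through link $k$ in diagonal $d$. The flow in this diagonal exceeds that of the base flow by at most
$$\sum_{k=0}^nz_k-\sum_{k=1}^n\max\{z_{k-1},z_k\}\le\min_kz_k.$$
The minimum is at most $\omega$, since $(s,x_0)$ or $(y_n,t)$ has capacity $\omega$. It is zero unless all link trajectories exist, that is, unless $d\in[0..|I|-1]$.

Hence $D^{\max}\le D_0+\omega|I|$. A non-stop flow of this value has $z_{k^*}\ge\omega$ in each of these $|I|$ diagonals. That flow pays at time $d+k^*+2=i+d$.

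*Flows with storage.* In each diagonal $d\in[0..|I|-1]$, the base flow can be augmented along $s,x_0,y_0,x_1,y_1,\dots,x_n,y_n,t$. This route uses the links forwards and the middle arcs of the rungs backwards.

If $\theta=i$, push $\omega|I|$ units as far as $y_{k^*}$ in diagonal $0$. Store them there, and push $\omega$ units onwards in each of the $|I|$ diagonals. Otherwise, push $\omega$ units as far as $x_{k^*}$ in each of these diagonals, store them, and push all of them onwards in the last one.

In both cases we obtain a flow of value $D_0+\omega|I|$ that pays $\omega|I|$ at time $\theta$ and nothing else. So this value is $D^{\max}$, and both properties hold. ∎

For indivisible goods, the loss is much larger. Let $\mathrm{OPT}^{\mathrm{int}}$ and $\mathrm{OPT}_0^{\mathrm{int}}$ denote the optima over step flows with integer rates, that is, over integral flows in the discrete time model.

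**Theorem 9.** *Let $T\ge6$. Every instance satisfies $\mathrm{OPT}_0^{\mathrm{int}}\le(T-1)\,\mathrm{OPT}^{\mathrm{int}}$. There is an instance with unit capacities and transit times, costs in $\{0,1\}$ and all $s$-$t$ paths of length three, such that $\mathrm{OPT}^{\mathrm{int}}=1$ and $\mathrm{OPT}^{\mathrm{int}}_0\ge T-3$.*

*Proof.* Among all flows of value at least $D$, minimise first the total cost $\sum_\theta c(f,\theta)=\sum_ac_a\tau_af_a(W_a)$ and then the volume. By Theorem 4, some optimum is storage-free. By the integrality of static flow polytopes, some optimum is storage-free and integral. The last paragraph of the proof of Theorem 7 shows that it is non-stop. Its peak cost is at most its total cost, which is at most $(T-1)\,\mathrm{OPT}^{\mathrm{int}}$.

For the example, take the zigzag network with $n=T-4$ and unit capacities, in which each link is a single arc of cost one. Let $D=n(T-3)+1$. This is one more than the value of the base flow, so some link must be used.

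An integral non-stop flow sends $n+1$ units at one of the $T-3$ departure steps. These units use a perfect matching between the nodes $x_k$ and $y_k$. The links form the only such matching, so the peak cost is at least $n+1=T-3$.

With storage, start from the base flow. For each $k\in[0..n]$, send one unit into link $k$ at step $k+1$. If $k<n$, this unit replaces the one entering $(x_{k+1},y_k)$ at the same step. The replaced unit waits at $x_{k+1}$ for one step and then feeds link $k+1$. Link $0$ is fed through $(s,x_0)$, and the unit from link $n$ enters $(y_n,t)$ at step $T-2$. This flow has value $D$ and peak cost one. ∎

## 5 Flows with few stops

In the example of Section 3.1, one stop per flow unit suffices to reach the optimum. In general, no bounded number of stops gives a constant ratio.

**Theorem 10.** *Let $r\ge1$ and $T\ge4r+5$.*

1. *There is a series-parallel instance with all capacities equal to $D$ such that*
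$$\mathrm{OPT}_r\ge\tfrac14\big\lfloor\log_{4(r+1)}(T-1)\big\rfloor\cdot\mathrm{OPT}>0.$$
2. *Every instance with all capacities at least $D$ satisfies*
$$\mathrm{OPT}_r\le\Big(1+\frac{4(1+\log_2T)}{\lfloor\log_2(r+1)\rfloor}\Big)\cdot\mathrm{OPT}.$$

*Proof of (1).* Let $k=2(r+1)$ and $J=\lfloor\log_{2k}(T-1)\rfloor\ge1$. We build a discrete Cantor set. The only interval of level $0$ is $[1..(2k)^J]$. An interval of level $j<J$ is cut into $2k$ consecutive pieces of size $\ell_j=(2k)^{J-j-1}$. The odd-numbered pieces are intervals of level $j+1$, and the other $k$ pieces are its *gaps*. There are $k^j$ intervals of level $j$, and all gaps are pairwise disjoint. The intervals of level $J$ are single points, which form a set $Z$ of size $k^J$.

For every interval $I=[\alpha..\beta]$ of level $j<J$, create a separate $s$-$t$ path. It consists of

- a free arc of length $\alpha-1$,
- $k$ arcs of length $\ell_j$ and cost $k^j$, and
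- a free arc of length $T-1-\beta$.

Arcs of length zero are omitted. A trajectory on this path pays only at times in $I$. Set $D=J$.

Send $k^{-j}$ units along each path of level $j$, timed to pay exactly in the gaps of its interval. This flow has value $J$ and peak cost one.

Now consider a trajectory with at most $r$ stops on the path of $I$. Its paying times form at most $r+1$ disjoint subintervals of $I$, of sizes $m_1\ell_j,m_2\ell_j,\dots$ with $\sum_hm_h=k$. Within $I$, the set $Z$ has period $2\ell_j$, and each period contains $k^{J-j-1}$ of its points. So the trajectory pays at no fewer than
$$\sum_h\Big\lfloor\frac{m_h}2\Big\rfloor k^{J-j-1}\ge\frac{k-(r+1)}2\,k^{J-j-1}=\frac{k^{J-j}}4$$
times in $Z$, and it pays $k^j$ each time. Every unit of an $r$-stop flow $g$ therefore contributes at least $|Z|/4$ to $\sum_{\theta\in Z}c(g,\theta)$. Averaging over $Z$ gives $c^{\max}(g)\ge J/4$. ∎

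*Proof of (2).* Decompose an optimal flow $f$ into timed walks, with waiting allowed. Delete the walks that do not lead from $s$ to $t$, replace cycles by waiting, and scale down. We may thus assume that $f$ consists of trajectories of total weight $D$.

Consider a trajectory on a path $P$, and let $\sigma=T-1-\tau(P)$. The trajectory is described by its *delays* $0\le\delta_1\le\dots\le\delta_n\le\sigma$, measured against the earliest possible entry times along $P$. Stops are strict increases of this sequence. If $\sigma\le r$, we keep the trajectory.

Otherwise, let $m=\lfloor\log_2(r+1)\rfloor$. Choose $b$ uniformly among the $m$ largest powers of two that are at most $\sigma+1$. Then $b>(\sigma+1)/2^m$. We can therefore partition $[0..\sigma]$ into at most $r$ intervals with sizes in $[b,2b)$. Choose a uniformly random representative in each interval, and replace every delay by the representative of its interval. The new delays are non-decreasing and have fewer than $r$ strict increases.

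In either case, a given entry time changes by $d$ with probability at most
$$K(d)=\mathbf 1[d=0]+\frac1m\sum_{b\in\{1,2,4,\dots\},\ b\le T}\frac{\mathbf 1[\,|d|<2b\,]}{b}.$$
The expected flow $g$ consists of $r$-stop trajectories of total weight $D$. Its rates are at most $D$, so it is feasible. By (1), $c(g,\theta)\le\sum_dK(d)\,c(f,\theta-d)$. Finally, $\sum_dK(d)\le1+4(1+\log_2T)/m$. ∎

## 6 Between total cost and peak cost

The objective $\big(\sum_{\theta\in\mathbb Z}c(f,\theta)^p\big)^{1/p}$ is the total cost for $p=1$ and tends to the peak cost as $p\to\infty$. Forbidding stops is free at one end of this range and unboundedly expensive at the other. We now determine the ratio in between.

For a function $\varphi$ on $\mathbb R$, let $M\varphi(x)$ be the supremum of the means of $|\varphi|$ over intervals containing $x$. Grafakos and Montgomery-Smith [9] prove that, for $1<q<\infty$, the norm $\kappa_q$ of $M$ on $L^q(\mathbb R)$ is the unique positive root of
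$$(q-1)x^q-qx^{q-1}-1=0.$$

**Theorem 11.** *Let $1<p<\infty$ and $q=p/(p-1)$. For the $\ell_p$ objective, consider the ratio of the non-stop optimum to the unrestricted optimum. Its supremum over all horizons and all acyclic instances with positive optimum is $\kappa_q$. The supremum is the same on series-parallel networks with costs in $\{0,1\}$.*

*Proof.* Apply Theorem 4 to an optimal flow $f$, and delete the walks that do not lead from $s$ to $t$. Since $G$ is acyclic, the resulting flow $g$ is non-stop.

For a finitely supported $\lambda\ge0$ on $\mathbb Z$, let $M_{\mathbb Z}\lambda(\theta)$ be the largest mean of $\lambda$ over an integer interval containing $\theta$. Viewing $\lambda$ as a step function shows that $\|M_{\mathbb Z}\lambda\|_q\le\kappa_q\|\lambda\|_q$. Since block averagings are symmetric,
$$\langle\lambda(\cdot+i),g_a\rangle\le\langle C_a\lambda(\cdot+i),f_a\rangle\le\langle M_{\mathbb Z}\lambda(\cdot+i),f_a\rangle$$
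for every shift $i$, where all vectors are restricted to $W_a$. By (1) and Hölder's inequality,
$$\langle\lambda,c(g,\cdot)\rangle\le\langle M_{\mathbb Z}\lambda,c(f,\cdot)\rangle\le\kappa_q\|\lambda\|_q\,\|c(f,\cdot)\|_p.$$
Choosing $\lambda=c(g,\cdot)^{p-1}$ proves the upper bound.

For the lower bound, fix $0<\kappa<\kappa_q$. By density, there is a continuous, compactly supported $\varphi\ge0$ with $\|M\varphi\|_q>\kappa\|\varphi\|_q$. Let $\lambda_N(\theta)=\varphi(\theta/N)$. Let $\mu_N(\theta)$ be the largest mean of $\lambda_N$ over an integer interval with *endpoint* $\theta$, and let $I_\theta$ attain it.

A mean over a real interval containing $x$ is a convex combination of means over intervals with endpoint $x$. Convergence of Riemann sums therefore gives $\liminf_N\mu_N(\lfloor Nx\rfloor)\ge M\varphi(x)$, as well as $\|\lambda_N\|_q^q/N\to\|\varphi\|_q^q$. By Fatou's lemma, $\|\mu_N\|_q>\kappa\|\lambda_N\|_q$ for some $N$.

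By duality, there is a finitely supported rational vector $z\ge0$ with $\langle z,\mu_N\rangle>\kappa\|z\|_p\|\lambda_N\|_q$. Scale it so that every $\omega_\theta=z(\theta)/|I_\theta|$ is an integer. Translate all data and choose $T$ so that the intervals $I_\theta$ with $z(\theta)>0$ lie in $[2..T-2]$. Compose the corresponding paths of Lemma 3 in parallel, and set $D=D^{\max}$.

Some maximum flow has cost vector $z$. Every non-stop maximum flow $g$ satisfies
$$\langle\lambda_N,c(g,\cdot)\rangle\ge\sum_\theta\omega_\theta\lambda_N(I_\theta)=\langle z,\mu_N\rangle.$$
By Hölder's inequality, $\|c(g,\cdot)\|_p>\kappa\|z\|_p$. ∎

## 7 Conclusion and outlook

Temporally repeated flows can lose a factor linear in $T$ for the peak cost [1]. Allowing all fractional non-stop flows reduces the worst case to exactly $H_{\lfloor T/2\rfloor}+H_{\lceil T/2\rceil}-1$. For integral flows in discrete time, the loss remains linear. Both effects persist for long time horizons. Any class of fractional plans with a constant ratio must let some flow stop $T^{\Omega(1)}$ times.

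Two questions remain open here. We do not know whether the upper bound of Theorem 10 holds with arbitrary capacities; there we only have $\mathrm{OPT}_r\le\rho(T)\,\mathrm{OPT}$. We also do not know whether Theorem 11 extends to networks with cycles, since repeated averaging preserves the constant for the peak cost but might increase it for finite $p$.

## References

1. M. Anapolska, E. Ahrens, C. Büsing, F. Engelhardt, T. Gersing, C. Mathwieser, S. Schmitz and S. Wrede. Minimum-peak-cost flows over time. arXiv:2507.09688, 2025.
2. R. E. Barlow, D. J. Bartholomew, J. M. Bremner and H. D. Brunk. *Statistical Inference under Order Restrictions*. Wiley, 1972.
3. S. Chen, S. Chen, S. Gao, Z. Jiang, D. Ma and W. Yang. Generalized flows over time: complexity, structure and algorithm. arXiv:2611.02481, 2026.
4. L. Fleischer and M. Skutella. Minimum cost flows over time without intermediate storage. In *SODA*, pages 66–75, 2003.
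5. L. Fleischer and M. Skutella. Quickest flows over time. *SIAM J. Comput.*, 36(6):1600–1630, 2007.
6. L. Fleischer and É. Tardos. Efficient continuous-time dynamic network flow algorithms. *Oper. Res. Lett.*, 23:71–80, 1998.
7. L. R. Ford and D. R. Fulkerson. Constructing maximal dynamic flows from static flows. *Oper. Res.*, 6(3):419–433, 1958.
8. J. P. Gollin, K. Hendrey, H. Huang, T. Huynh, B. Mohar, S. Oum, N. Yang, W.-H. Yu and X. Zhu. Sharing tea on a graph. arXiv:2405.15353, 2024.
9. L. Grafakos and S. Montgomery-Smith. Best constants for uncentred maximal functions. *Bull. London Math. Soc.*, 29:60–64, 1997.
10. M. Groß and M. Skutella. A tight bound on the speed-up through storage for quickest multi-commodity flows. arXiv:1406.4799, 2014.
11. O. Häggström. A pairwise averaging procedure with application to consensus formation in the Deffuant model. *Acta Appl. Math.*, 119:185–201, 2012.
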